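# Beyond Treewidth in Motif Detection: A Two-Channel View of Higher-Order GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The motifs that a Graph Neural Network (GNN) of order $k$ can *count* are known exactly, but the motifs whose presence it can *detect* are not. Arvind, Fuhlbrück, Köbler and Verbitsky showed that order one detects only forests, and conjectured that order two detects no motif containing a 4-clique. We first prove their conjecture and its analogue at every order. We then show that the natural common generalization, that order $k$ detects only motifs of treewidth at most $k$, is false for every $k\ge2$. Order $k$ detects a motif of treewidth $\lfloor 3k/2\rfloor$, and motifs of treewidth $(40/23-o(1))k$ as $k$ grows. The construction resembles the dual-channel idea of Azzolin et al.: part of the motif is handed to a counting rule, and the rest can be counted at order $k$. Finally, we show that networks of order $k$ can solve such tasks without being able to mark the nodes that belong to an explanation.

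## 1 Introduction

***Higher-order GNNs*** (Morris et al., 2019; Maron et al., 2019) keep a feature vector for each $k$-tuple of nodes. Every increment of the order $k$ multiplies their cost by the number of nodes, so one wants to know the least order that a task requires. We study this for ***motif tasks***, where a graph is positive if it contains a fixed graph $F$ as a subgraph.

For counting, the answer is known. Order $k$ counts the copies of $F$ exactly when every homomorphic image of $F$ has treewidth at most $k$ (Neuen, 2024; Lanzinger & Barceló, 2024).

Arvind et al. (2020) raised the problem for detection. They proved that only forests are detectable at order one. At order two they excluded motifs with a unique 4-clique, and conjectured that every motif with a 4-clique is excluded. Their theorem, their conjecture and the counting criterion all point to one question:

> *Does detecting a motif of treewidth $w$ require order at least $w$?*

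We prove the conjecture and answer the question negatively.

Our construction has a parallel in the work of Azzolin et al. (2025) on self-explainable GNNs. They observe that subgraphs are a wasteful way of expressing conditions that only concern how many nodes of some kind are present. Their ***Dual-Channel*** models pass such conditions to a rule, which leaves a smaller motif to the topological channel.

We make a similar separation inside a single motif. Our motifs consist of a part of treewidth $k$ and a set of interchangeable nodes. These nodes raise the treewidth, yet they only ask that a certain count be large enough. The network counts all copies of the first part and subtracts those at which the rule fails. It can do so because, where the rule fails, few nodes are left to inspect.

**Contributions.** In this paper we:

- Prove that detecting $F$ requires order at least the treewidth of its core, which settles the conjecture (Section 3).
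- Construct, for every $k\ge2$, a motif of treewidth $\lfloor 3k/2\rfloor$ for which the least sufficient order is exactly $k$, and raise the ratio to $40/23$ asymptotically (Section 4).
- Show that, at the same order, a detectable motif may admit neither a sound positive rule nor a correct relevance score (Section 5).

## 2 Preliminaries

Graphs are finite, simple and undirected, and subgraphs need not be induced. We write $\mathrm{tw}$ for treewidth and $[\,\cdot\,]$ for the indicator of a statement. For a tuple $T$ of nodes, $N(T)$ is the set of their *common* neighbors. The ***core*** of $F$ is a smallest subgraph to which $F$ has a homomorphism. Every endomorphism of a core is an automorphism.

**Higher-order GNNs.** We write $G\equiv_k H$ if the $k$-dimensional Weisfeiler–Leman test ($k$-WL) does not distinguish $G$ from $H$. We use the folklore convention, often written $k$-FWL. Thus $k=1$ corresponds to message passing, and $k=2$ to the matrix-product networks of Maron et al. (2019).

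An order-$k$ GNN gives the same output on $\equiv_k$-equivalent graphs. Conversely, for every $n$, each $\equiv_k$-invariant classifier of $n$-node graphs is realized by such a network (Maron et al., 2019; Azizian & Lelarge, 2021).

**Motif tasks.** The ***detection dimension*** $\dim(F)$ is the least $k\ge1$ for which containing $F$ is $\equiv_k$-invariant. A ***Minimal Explanation*** (ME) is a smallest subgraph with the same label as the input (Azzolin et al., 2025). We measure size by nodes plus edges, so the MEs of a positive instance are its copies of $F$.

**Expressions.** A ***$k$-expression*** uses at most $k+1$ node variables, which may be reused. It is built from the edge indicator $E(x,y)$ and from $[x=y]$, by applying arbitrary real functions and by summing over a variable. It is *closed* if no variable is free. Every formula of the counting logic $\mathrm C^{k+1}$ translates into a $k$-expression.

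**CFI graphs.** Let $B$ be a connected graph with at least one edge and a distinguished node $b$. The nodes of $\mathrm{CFI}_0(B)$ are the pairs $(v,S)$, where $S$ is an even-sized set of edges at $v$. We say that $(v,S)$ lies *above* $v$. The nodes $(u,S)$ and $(v,S')$ are adjacent if $uv\in E(B)$ and $uv$ belongs to both or neither of $S$ and $S'$. The graph $\mathrm{CFI}_1(B)$ is defined in the same way, except that the sets at $b$ have odd size.

A *section* is a homomorphism from $B$ that sends each $v$ to a node above $v$. The graph $\mathrm{CFI}_0(B)$ has the section $v\mapsto(v,\emptyset)$. The graph $\mathrm{CFI}_1(B)$ has none, because in a section $v\mapsto(v,S_v)$ every edge contributes $0$ or $2$ to $\sum_v|S_v|$.

We use four published results.

- **(F1)** $G\equiv_kH$ if and only if $G$ and $H$ satisfy the same $\mathrm C^{k+1}$ sentences (Cai et al., 1992). In that case they agree on all closed $k$-expressions (Geerts & Reutter, 2022).
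- **(F2)** $G\equiv_kH$ if and only if $\hom(P,G)=\hom(P,H)$ for every $P$ with $\mathrm{tw}(P)\le k$ (Dvořák, 2010; Dell et al., 2018).
- **(F3)** If $B$ is connected and $\mathrm{tw}(B)>k$, then $\mathrm{CFI}_0(B)\equiv_k\mathrm{CFI}_1(B)$ (Dawar & Richerby, 2007; in this form, Neuen, 2024).
- **(F4)** Let $w(n)$ be the least $w\ge1$ such that $w$-WL distinguishes each graph with at most $n$ nodes from all non-isomorphic graphs. Then $w(n)\le 3n/20+o(n)$ (Schneider & Schweitzer, 2025).

Only the constant $40/23$ depends on (F4).

## 3 Which Motifs are Out of Reach?

The obvious attempt at a lower bound compares $\mathrm{CFI}_0(F)$ with $\mathrm{CFI}_1(F)$. It can fail, because the second graph may contain copies of $F$ that are not sections. Passing to the core removes this difficulty.

**Theorem 3.1.** *Every motif $F$ satisfies $\dim(F)\ge \mathrm{tw}(\mathrm{core}(F))$.*

*Proof sketch.* Build the two CFI graphs over the core and replace every node by many copies. The first graph then contains $F$, while the second admits no homomorphism from $F$. ∎

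The full proof is in Appendix A, together with the other proofs omitted from the main text.

**Corollary 3.2.** *If $F$ contains $K_{k+2}$, then $\dim(F)>k$. In particular, the conjecture of Arvind et al. holds.*

*Proof.* Homomorphisms are injective on cliques. So the core of $F$ contains $K_{k+2}$ and has treewidth at least $k+1$. ∎

We show next that the core cannot be replaced by $F$ itself.

## 4 Detection can Beat Treewidth

**Theorem 4.1.**

1. *For every $k\ge2$ there is a connected motif $F$ with $\dim(F)=k$ and $\mathrm{tw}(F)=\lfloor 3k/2\rfloor$.*
2. *For every $\varepsilon>0$ and all sufficiently large $k$, there is a connected motif $F$ with $\dim(F)=k$ and $\mathrm{tw}(F)\ge(40/23-\varepsilon)k$.*

All our upper bounds have the following form.

**Definition 4.2 (Two-channel test).** A two-channel test of order $k$ for $F$ assigns to each graph $G$ two functions $c,r:V(G)^t\to\mathbb R$, for a fixed $t\le k+1$, such that:

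1. *(Topological channel)* The total $\sum_Tc(T)$ is given by a closed $k$-expression.
2. *(Rule channel)* The function $r(T)$ is given by a $k$-expression.
3. We have $c(T)\ge r(T)$ for all $T$, and $G$ contains $F$ if and only if some inequality is strict.

The individual values $c(T)$ need not be computable at order $k$. Only their sum must be.

**Lemma 4.3.** *If $F$ has a two-channel test of order $k$, then $\dim(F)\le k$.*

*Proof.* The closed $k$-expression $\sum_Tc(T)-\sum_Tr(T)$ is positive exactly on the graphs containing $F$. Apply (F1). ∎

### 4.1 A Counting Rule can Carry Treewidth

The motif $M_{k,m}$ has three parts: a $k$-clique, $t=m+1$ *tips*, and $m$ *spares*. Every tip is adjacent to every clique node and to every spare, and there are no further edges.

Contracting each spare into a different tip gives $K_{k+m+1}$. The clique and the spares form a vertex cover of size $k+m$. Hence

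$$\mathrm{tw}(M_{k,m})=k+m. \tag{1}$$

Without the spares, the treewidth is $k$. The spares themselves amount to a counting rule: $G$ contains $M_{k,m}$ if and only if some tuple $T$ of $t$ distinct nodes satisfies

$$N(T)\text{ contains a $k$-clique}\qquad\text{and}\qquad |N(T)|\ge k+m. \tag{2}$$

**Proposition 4.4.** *Let $m\ge1$. Then $\dim(M_{k,m})\le k$ under either of the following conditions:*

*(a) $m\le k-2$ and $2m\le k+1$;*

*(b) $m+1+w(k+m-1)\le k$.*

*Proof.* For a tuple $T=(x_1,\dots,x_t)$ of distinct nodes, let $c(T)$ be the number of $k$-cliques in $N(T)$, and put

$$r(T)=c(T)\cdot\big[\,|N(T)|<k+m\,\big].$$

Both functions are zero on tuples with a repeated node. Condition 3 of Definition 4.2 follows from (2).

*Topological channel.* For $U=(u_1,\dots,u_k)$, let $\lambda(U)=\sum_y\prod_iE(u_i,y)$. Choosing the clique first and the tips second gives

$$\sum_Tc(T)=\frac1{k!}\sum_{U}\ \prod_{i<j}E(u_i,u_j)\ \prod_{l=0}^{t-1}\big(\lambda(U)-l\big).$$

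This expression uses $k+1$ variables.

It remains to express $r$. Membership in $N(T)$ is $\nu(z)=\prod_iE(x_i,z)$, and $|N(T)|=\sum_z\nu(z)$.

*Rule channel under (a).* We describe a clique by the few nodes of $N(T)$ that it leaves out. Define

$$\delta(z)=\sum_y\nu(y)\,[y\ne z]\,(1-E(y,z)),\qquad h=\frac12\sum_z\nu(z)\,\delta(z).$$

Thus $h$ is the number of non-edges inside $N(T)$. These expressions use $t+2=m+3\le k+1$ variables.

Deleting distinct nodes $z_1,\dots,z_j$ from $N(T)$ leaves a clique if and only if they meet all $h$ non-edges. By inclusion–exclusion, this is the condition

$$\sum_{i\le j}\delta(z_i)-\sum_{i<l\le j}\big(1-E(z_i,z_l)\big)=h. \tag{3}$$

For $0\le j\le m-1$, let $b_j(T)$ be $1/j!$ times the number of tuples of $j$ distinct nodes of $N(T)$ that satisfy (3). The tuple $T$ and the $z_i$ occupy $t+j\le2m\le k+1$ variables. Each occurrence of $\delta(z_i)$ or $h$ reuses variables that are not free in it. So $b_j$ is a $k$-expression.

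For distinct $x_1,\dots,x_t$, the value $r(T)$ equals $b_j(T)$ if $|N(T)|=k+j$ for some $0\le j\le m-1$, and equals zero otherwise. Hence $r$ is a $k$-expression.

*Rule channel under (b).* Put $w=w(k+m-1)$, and let $B$ be a graph with $k\le|V(B)|<k+m$. Some $\mathrm C^{w+1}$ sentence defines $B$ up to isomorphism. Indeed, we can state the number of nodes and use (F1) to exclude each of the finitely many other graphs of that size.

Restricting all quantifiers of this sentence to $N(T)$ expresses $[\,G[N(T)]\cong B\,]$ with $t+w+1\le k+1$ variables. Multiply this indicator by the number of $k$-cliques of $B$ and sum over the isomorphism types of $B$. The result is $r(T)$. ∎

### 4.2 Order Two Detects a Subdivided 4-Clique

At order two, the preceding proof has too few variables to test an edge inside a common neighborhood. A different motif lets us recover the number of such edges from path counts.

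Let $M_2$ be $K_4$ with one edge replaced by a path of length three. It has nodes $p,q,u,v,x,y$ and edges

$$pu,\ pv,\ qu,\ qv,\ uv,\qquad px,\ xy,\ yq.$$

As a subdivision of $K_4$, it has treewidth three.

**Proposition 4.5.** $\dim(M_2)\le2$.

*Proof sketch.* The topological channel counts the edges inside $N(p,q)$, summed over all pairs $(p,q)$. Inclusion–exclusion over the paths of length three from $p$ to $q$ gives a three-variable lower bound on each term. We keep this bound only when the path counts fit a single edge, a star or a triangle. It is then tight exactly when $M_2$ does not occur at $(p,q)$. ∎

*Proof of Theorem 4.1.* For part 1, use $M_2$ when $k=2$. When $k\ge3$, use $M_{k,\lfloor k/2\rfloor}$, which satisfies condition (a).

For part 2, we may assume $\varepsilon<1/2$. Take $m=\lceil(17/23-\varepsilon)k\rceil$. By (F4),

$$m+1+w(k+m-1)\le\Big(\frac{17}{23}-\varepsilon+\frac3{20}\cdot\frac{40}{23}\Big)k+o(k)=(1-\varepsilon)k+o(k).$$

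So condition (b) holds for large $k$.

The treewidths of the motifs $M_{k,m}$ follow from (1). Each motif we use contains $K_{k+1}$, so Theorem 3.1 shows that its dimension is at least $k$. ∎

## 5 Detectable Motifs can be Hard to Explain

A two-channel test proves that an ME exists without locating it. This affects two standard forms of explanation.

**Rules.** A *positive rule of order $j$* is a sentence with $j+1$ variables, built from $E(x,y)$, $x=y$ and $x\ne y$ using $\wedge$, $\vee$ and the quantifiers $\exists^{\ge n}$. It is *sound* for $F$ if every graph satisfying it contains $F$.

For message-passing node classifiers, preservation under injective homomorphisms guarantees an equivalent existential-positive formula of graded modal logic (Wałęga & Cuenca Grau, 2026). At higher orders, a motif classifier may have no sound positive rule of its own order that covers even one instance.

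**Proposition 5.1.** *Every satisfiable positive rule of order $j$ holds in some graph of treewidth at most $j$. Hence the order-$k$ motifs in part 1 of Theorem 4.1 have no sound and satisfiable positive rule of order below $\lfloor3k/2\rfloor$.*

**Relevance scores.** A self-explainable GNN scores parts of its input. A natural target, which respects all symmetries of the input, is the set of nodes lying in some ME. This target can require a higher order than the prediction does.

**Proposition 5.2.** *For every $k\ge2$ there are a motif $F$ with $\dim(F)=k$, positive instances $G_0$ and $G_1$, and nodes $z_i\in V(G_i)$ of the same $k$-WL color, such that $z_0$ lies in an ME of $G_0$ and $z_1$ lies in no ME of $G_1$.*

Every explanation extractor of order $k$ gives these two nodes the same score.

## 6 Related Work

**Counting and detecting motifs.** Chen et al. (2020) studied substructure counting as a measure of GNN expressiveness, and the exact criterion is due to Neuen (2024) and Lanzinger & Barceló (2024). The closest work on detection is that of Arvind et al. (2020), who build on the observation of Fürer (2017) that order two misses $K_4$. Detection was already known to be easier than counting for some forests, notably matchings (Anderson et al., 2015). We know of no earlier motif that is detectable at an order below its treewidth.

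**Cores and CFI graphs.** The treewidth of the core is the classical parameter for homomorphism problems (Dalmau et al., 2002; Grohe, 2007). Homomorphisms into CFI graphs were analyzed by Roberson (2022), and Rossman (2025) applied CFI constructions to cores. Theorem 3.1 is a short consequence of this approach and a blow-up. Our main new construction is the one in Section 4.

**Related methods.** The split into a topological channel and a counting rule resembles that of Azzolin et al. (2025). Their rule reads global feature counts, whereas ours is local to a tuple and is combined with the other channel by subtraction. Arguments in which abundance forces a pattern and scarcity permits inspection are familiar from even-cycle detection (Yuster & Zwick, 1997). Linear relations between small subgraph counts were exploited by Kloks et al. (2000). Kiefer & Neuen (2022) obtained a different saving of one variable, by showing that 2-WL recognizes separating pairs.

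## 7 Conclusion and Limitations

Order $k$ detects no motif containing $K_{k+2}$, as Arvind et al. conjectured for $k=2$. It does detect motifs with much larger clique *minors*. So treewidth, which bounds counting at every order, bounds detection only at order one.

**Limitations.** We do not characterize all detectable motifs. We also do not know whether $\mathrm{tw}(F)/\dim(F)$ is bounded; our results show that its supremum is at least $40/23$. All statements concern what networks can represent, and say nothing about whether training finds the corresponding parameters.

## A Proofs

### A.1 Proof of Theorem 3.1

Suppose the core of $F$ has treewidth greater than $k\ge1$. Write it as a disjoint union $B+B'$, where $B$ is connected and $\mathrm{tw}(B)>k$. Every endomorphism of $B$ is an automorphism, and $B$ has no homomorphism to $B'$. Otherwise, extending by the identity on $B'$ would give a non-surjective endomorphism of the core.

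Let $X_i=\mathrm{CFI}_i(B)+B'$. Homomorphism counts from connected graphs are additive over disjoint unions, and they determine the counts from disconnected graphs. So (F2) and (F3) give $X_0\equiv_kX_1$.

Let $n=|V(F)|$. Form $G_i$ from $X_i$ by replacing each node with $n$ independent copies and each edge with a complete bipartite graph. For every $P$,

$$\hom(P,G_i)=n^{|V(P)|}\hom(P,X_i).$$

Hence $G_0\equiv_kG_1$ by (F2).

The graph $F$ maps to its core, and the core maps to $X_0$ by a section on $B$ and the identity on $B'$. Using a different copy for each node of $F$ makes this homomorphism injective. So $G_0$ contains $F$.

Suppose $G_1$ contains $F$. Then there is a homomorphism $f:B\to X_1$. Since $B$ is connected and does not map to $B'$, the image lies in $\mathrm{CFI}_1(B)$. Composing $f$ with the projection to $B$ gives an automorphism $\alpha$. Then $f\circ\alpha^{-1}$ is a section of $\mathrm{CFI}_1(B)$, which is impossible. So containing $F$ is not $\equiv_k$-invariant. ∎

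### A.2 Proof of Proposition 4.5

We construct a two-channel test on ordered pairs $(p,q)$, setting $c=r=0$ when $p=q$.

Fix $p\ne q$ and put $C=N(p,q)$. An *arc* is an ordered pair $(x,y)$ of nodes outside $\{p,q\}$ such that $px$, $xy$ and $yq$ are edges. Each edge inside $C$ gives two arcs. Call $(p,q)$ a *hit* if some arc is node-disjoint from some edge inside $C$. Then $G$ contains $M_2$ if and only if it has a hit.

We use the following quantities.

- $e$ is the number of edges inside $C$.
- $a$ is the number of arcs, and $o$ is the number of arcs with no end in $C$.
- For $z\in C$, $d(z)$ is the number of arcs containing $z$. We call $z$ *active* if $d(z)>0$.
- $n_+$, $n_2$ and $n_4$ count the nodes of $C$ with $d>0$, $d=2$ and $d=4$, respectively.

**What three variables can compute.** Let $\lambda(x,y)=|N(x,y)|$. Then

$$a=\sum_{x\ne q}E(p,x)\big(\lambda(x,q)-E(p,q)\big),\qquad d(z)=\lambda(p,z)+\lambda(z,q)-2E(p,q).$$

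The subtracted terms remove $p$ and $q$ as possible ends of arcs. Each occurrence of $\lambda$ reuses the one variable that is not among its arguments. So $a$, $n_+$, $n_2$ and $n_4$ are 2-expressions in $(p,q)$, and so is

$$s=\sum_{z\in C}d(z)-a.$$

The sum counts each arc once for each of its ends in $C$. Exactly $2e$ arcs have two such ends, and $o$ arcs have none. Therefore

$$s=2e-o. \tag{4}$$

**Pairs that are not hits.** Say that a number $j$ *fits* $(p,q)$ if one of the following holds:

- (i) $j=1$ and $n_+=2$;
- (ii) $j\ge2$, $n_+=j+1$ and $n_2\ge j$;
- (iii) $j=3$ and $n_+=n_4=3$.

*Claim. If $e>0$, then $(p,q)$ is not a hit if and only if $o=0$ and $e$ fits.*

Suppose $(p,q)$ is not a hit. Then every arc meets every edge inside $C$, so $o=0$. The edges inside $C$ intersect pairwise, so they form a single edge, a larger star or a triangle.

- Suppose they form a single edge $uv$. A third active node would lie on an arc meeting $uv$, and this arc would be a second edge inside $C$. So (i) holds.
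- Suppose they form a star with $e\ge2$ leaves. An arc avoiding the center would have to join two leaves, which is impossible. So every arc contains the center. The active nodes are the center and the leaves, and each leaf has $d=2$. So (ii) holds.
- Suppose they form a triangle. An arc meeting all three sides is itself a side. So (iii) holds.

Conversely, suppose $o=0$ and $e$ fits. Every arc then contains an active node, and both ends of every edge inside $C$ are active.

- In case (i), the two active nodes are the ends of the only edge inside $C$. Every arc meets this edge.
- In case (ii), choose $e$ active nodes with $d=2$. Each has degree at most one in $G[C]$. The degrees in $G[C]$ sum to $2e$, so the remaining active node $z$ has degree at least $e$ and is adjacent to all the chosen nodes. These edges account for all arcs at the chosen nodes. Hence every arc, and every edge inside $C$, contains $z$.
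- In case (iii), the three active nodes form a triangle, whose sides account for all their arcs. So every arc is a side and meets all three sides.

In no case is $(p,q)$ a hit, which proves the claim.

**The test.** Put

$$c(p,q)=2e,\qquad r(p,q)=s\cdot[\,s/2\text{ fits }(p,q)\,].$$

The function $r$ is a 2-expression. Choosing the edge inside $C$ first gives the closed 2-expression

$$\sum_{p,q}c(p,q)=\sum_{u,v}E(u,v)\,\lambda(u,v)\big(\lambda(u,v)-1\big).$$

It remains to check condition 3 of Definition 4.2. If $e=0$, then $s\le0$ by (4), so $c=r=0$, and the pair is not a hit. If $e>0$, then (4) gives $r\le c$, with equality exactly when $o=0$ and $e$ fits. By the claim, this happens exactly when the pair is not a hit. Lemma 4.3 completes the proof. ∎

### A.3 Proof of Proposition 5.1

This is the usual unravelling argument. Positive formulas remain true when nodes and edges are added. We prove the following statement by induction on a positive formula $\varphi$.

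*Let $\alpha$ be a partial assignment of the $j+1$ variables that covers the free variables of $\varphi$, and let $S$ be its image. If $G\models\varphi[\alpha]$, then there is a graph $H\supseteq G[S]$ with $H\models\varphi[\alpha]$, which has a tree decomposition of width at most $j$ with root bag $S$.*

For an atom, take $H=G[S]$. For a disjunction, use the graph of a true disjunct. For a conjunction, glue the two graphs along $S$.

For $\exists^{\ge n}x\,\psi$, remove $x$ from the domain of $\alpha$, and let $S'\subseteq S$ be the image of what remains. Choose $n$ distinct witnesses in $G$. Apply the induction hypothesis to $\psi$ with $x$ assigned to each witness in turn. Glue the resulting $n$ graphs and $G[S]$ along $S'$, keeping them otherwise disjoint. The witnesses remain distinct and still satisfy $\psi$. Attach the $n$ root bags, each of which contains $S'$, to a new root bag $S$. This gives the required decomposition.

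For a sentence, we obtain a model of treewidth at most $j$. Such a model contains no motif of larger treewidth. ∎

### A.4 Proof of Proposition 5.2

Take $F=M_2$ if $k=2$, and $F=M_{k,1}$ if $k\ge3$. Then $\dim(F)=k$ by Propositions 4.4 and 4.5 and Theorem 3.1.

In both cases, $F$ is a complete graph on $A\cup\{p,q\}$, with $|A|=k$, in which the edge $pq$ is replaced by a path $P$ of length two or three. We call the interior nodes of $P$ *inner*, and the other nodes *branch nodes*. Every branch node has degree $k+1$, and no inner node lies in a triangle.

Let $G_i=\mathrm{CFI}_i(F)$. Since $\mathrm{tw}(F)=k+1$, (F3) gives $G_0\equiv_kG_1$. The graph $G_0$ contains $F$. Since $\dim(F)=k$, so does $G_1$.

A node of $G_i$ lies in a triangle if and only if it is above a branch node. One direction follows by projection. For the other, lift a triangle of $F$ one node at a time. At most two edge memberships are prescribed at each new node, and a third edge is available to fix the parity.

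Let $z_0=(x,\emptyset)\in V(G_0)$ for an inner node $x$. It lies in the image of a section, which is an ME. Choose $z_1\in V(G_1)$ of the same $k$-WL color. Since $k\ge2$, the color determines whether a node lies in a triangle. So $z_1$ is above an inner node.

Suppose $z_1$ lies in a copy of $F$. It is in no triangle, so it is an inner node of that copy. The copy contains two $(k+1)$-cliques that share $k$ nodes. Each projects bijectively onto $A\cup\{p\}$ or onto $A\cup\{q\}$.

If the two projections were equal, the two unshared nodes would lie above the same branch node. Their edge sets would agree on the $k$ edges toward the shared nodes, and by parity on the last edge. The two nodes would then coincide, which is impossible.

So the shared nodes lie above $A$, and the other two lie above $p$ and $q$. The subdivided path of the copy projects to a walk from $p$ to $q$ that has the length of $P$ and visits an inner node. The only such walk is $P$. The copy therefore yields a section of $\mathrm{CFI}_1(F)$, a contradiction. ∎
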